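# On Information Functions for Which Product Designs Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a criterion we mean a closed information function which is defined for nonnegative definite matrices of every order and depends only on the empirical distribution of the eigenvalues. Without smoothness assumptions, we determine all criteria under which every two-factor model of a given type has an optimal approximate design of product form. For Kronecker product models, these criteria are certain upper and lower envelopes of matrix means. They form two families, indexed by a convex function and exchanged by polarity. For additive models with a constant term, they are the functions of the determinant and the trace. Only the determinant criterion and the trace criterion have both properties. If products of marginally optimal designs are required to be optimal in all Kronecker product models, only the matrix means remain.

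**Key Words.** Information functions, polarity, product designs, matrix means, relative entropy.

## 1. Introduction and Summary

An experiment with several factors is often planned by choosing a design for each factor and crossing these designs. We ask for which optimality criteria this restriction costs nothing.

A *model* is a compact spanning set $\mathcal X\subset\mathbb R^n$ of regression vectors. A *design* is a finitely supported probability measure $\xi$ on $\mathcal X$, with information matrix $M(\xi)=\int ff^T\,d\xi$. Two factors, with compact ranges $\mathcal X$ and $\mathcal Y$, are classically combined in two ways:

- In the *Kronecker product model*, both ranges span, and the pair $(f,g)$ has regression vector $f\otimes g$.
- In the *additive model*, both ranges span affinely, and the regression vector is $(1,f,g)$.

A *product design* is a product measure on $\mathcal X\times\mathcal Y$.

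Following Pukelsheim (Refs. 1 and 2), we compare designs by an information function $j$. This is a concave, positively homogeneous function which is nonnegative on the nonnegative definite matrices and positive on the positive definite ones. We always take $j$ to be closed, that is, upper semicontinuous. A *criterion* consists of one orthogonally invariant information function for each order, subject to

$$j(M\otimes I_r)=j(M)\quad\text{for all } r,\qquad j(I)=1.$$

Thus $j(M)$ depends only on the empirical distribution of the eigenvalues of $M$. Examples are Kiefer's matrix means (Ref. 3),

$$\phi_p(M)=(n^{-1}\operatorname{tr}M^p)^{1/p},\qquad -\infty\le p\le1,$$

with $\phi_0=\det^{1/n}$ and $\phi_{-\infty}=\lambda_{\min}$. Averages, finite minima, and polars of criteria are again criteria. We do not treat functions without orthogonal invariance, parameter subsystems, or exact designs.

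Products of $\phi_p$-optimal designs are known to be $\phi_p$-optimal in Kronecker product models. Product designs are also known to suffice for $\phi_0$ in additive models. These results begin with Hoel (Ref. 4) and are developed by Rafajłowicz and Myszka (Refs. 5 and 6) and Schwabe (Ref. 7). They give sufficient conditions. We give necessary and sufficient ones.

Let $\mathcal H$ be the set of lower semicontinuous convex functions $h:[0,\infty)\to[0,\infty]$ with $h(0)=0$, and put $h^*(s)=\sup_{R\ge0}\{sR-h(R)\}$. Define the *entropic criteria*

$$j_h^-=\sup_{s}\,e^{-h^*(s)}\phi_{-1/s},\qquad j_h^+=\inf_{s}\,e^{h^*(s)}\phi_{1/(1+s)},\tag{1}$$

where $s\ge0$ ranges over the points at which $h^*$ is finite.

Our main result, Theorem 4.1, says that a criterion has an optimal product design in every Kronecker product model if and only if it is entropic. The matrix means are therefore a small part of the answer. Nevertheless they supply the designs: for an entropic criterion, some product of $\phi_p$-optimal designs is optimal, with $p$ depending on the model.

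Section 2 parametrizes the cases of equality in the polarity inequality. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 solves the corresponding problem for additive models and shows that $\phi_0$ and $\phi_1$ are the only criteria which solve both.

The closest characterizations known to us assume multiplicativity under tensor products. For symmetric norms, assumptions of this kind lead to the $L_p$-norms; see Fernández-González, Palazuelos, and Pérez-García (Ref. 8) and Aubrun and Nechita (Ref. 9). For monotone functionals of a distribution, multiplicativity leads to geometric averages of power means; see Mu, Pomatto, Strack, and Tamuz (Ref. 10). Our hypothesis concerns only the location of an optimum, and it neither implies nor follows from multiplicativity. A subfamily of (1) is the entropic value-at-risk of Ahmadi-Javid (Ref. 11), applied to logarithms of eigenvalues. The parametrizations in Sections 2 and 5 adapt an idea of Minty (Ref. 12).

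We identify vectors with diagonal matrices. Products, exponentials, and logarithms of vectors are taken entrywise, and $Ex$ is the arithmetic mean of the entries of $x$. Replacing $x$ by $x\otimes\mathbf 1$, where $\mathbf 1$ is a vector of ones, is called *replication*. Gradients and polars refer to the inner product

$$\langle M,U\rangle=n^{-1}\operatorname{tr}MU,\qquad \langle x,u\rangle=E[xu].$$

## 2. Polar Pairs

Let $j$ be an orthogonally invariant information function on matrices of order $n$. By Ref. 1, its polar

$$j^\infty(U)=\inf\{\langle M,U\rangle/j(M)\mid M\text{ positive definite}\}$$

is an information function, $j^{\infty\infty}=j$, and

$$j(M)\,j^\infty(U)\le\langle M,U\rangle .\tag{2}$$

We call $(M,U)$ a *polar pair* if both sides of (2) are equal and positive. The pair is *normalized* if $\langle M,U\rangle=1$.

Averaging over sign changes of the coordinates gives

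$$j(M)\le j(\operatorname{diag}M).\tag{3}$$

Hence the polar at a vector can be computed from vectors alone. In particular, $\phi_p^\infty=\phi_q$ for conjugate exponents $p$ and $q$ (Ref. 1). Averaging over replicated coordinates shows that the polar of a criterion is a criterion. For a criterion, replication therefore preserves polar pairs.

**Lemma 2.1.**

(a) The matrices of a polar pair commute. The vectors of a polar pair $(x,u)$ are oppositely ordered: $(x_i-x_k)(u_i-u_k)\le0$.

(b) Vectors $x,u$ form a normalized polar pair if and only if $u$ is a supergradient of $\log j$ at $x$. Any two such pairs satisfy $\langle x-x',u-u'\rangle\le0$.

(c) Let $\mathcal C$ be a compact convex set of nonnegative definite matrices which contains a positive definite one. Then $M\in\mathcal C$ maximizes $j$ on $\mathcal C$ if and only if there is a normalized polar pair $(M,U)$ with $\langle\cdot,U\rangle\le1$ on $\mathcal C$. If $\mathcal C$ consists of vectors, $U$ can be taken to be a vector.

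**Proof.** (a) By (2), the function $O\mapsto\langle OMO^T,U\rangle$ on the orthogonal group is minimal at $I$. Differentiation gives the first claim, and transpositions give the second.

(b) A supergradient $u$ is nonnegative by monotonicity, and $\langle x,u\rangle=1$ by homogeneity. After optimizing the scale of $y$, the supergradient inequality at $y$ reads $j(y)\le j(x)\langle y,u\rangle$. Its validity for all $y$ is equality in (2). The last claim is monotonicity of the superdifferential.

(c) This is the equivalence theorem of Ref. 2. Sufficiency follows from (2). For necessity, separate $\mathcal C$ from the interior of $\{j\ge j(M)\}$. The separating functional is nonnegative definite, and its maximum on $\mathcal C$ is positive, so it can be normalized. The same argument works within the space of vectors. □

Problems for vectors occur as design problems. Let $\mathcal A\subset\mathbb R^m_+$ be compact and convex and contain a positive vector. Put

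$$\mathcal X(\mathcal A)=\{f\mid f^2\in\mathcal A\}.$$

Every information matrix of this model has its diagonal in $\mathcal A$. Conversely, uniform random signs produce every diagonal matrix in $\mathcal A$. The Kronecker product of $\mathcal X(\mathcal A)$ and $\mathcal X(\mathcal B)$ is related in the same way to

$$\mathcal A\otimes\mathcal B=\operatorname{conv}\{a\otimes b\mid a\in\mathcal A,\ b\in\mathcal B\}.$$

By (3), an optimal product design thus yields a maximizer of $j$ on $\mathcal A\otimes\mathcal B$ of the form $a\otimes b$.

For $z\in\mathbb R^n$, put

$$\|x\|_z^2=E[e^{-z}x^2],\qquad \mathcal A_z=\{x\ge0\mid \|x\|_z\le1\}.$$

The next lemma provides regularity even when $j$ is not differentiable.

**Lemma 2.2.**

(a) The function $j$ has a unique maximizer $x(z)$ on $\mathcal A_z$. With $u(z)=e^{-z}x(z)$, it forms the only normalized polar pair satisfying $x=e^zu$. Both vectors are positive.

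(b) The map $x(\cdot)$ is locally Lipschitz, and $\Psi(z)=2\log j(x(z))$ has gradient $x(z)u(z)$.

(c) The map $x(\cdot)$ determines $j$ up to a positive factor.

**Proof.** The strongly concave function $\log j(x)-\|x\|_z^2/2$ has a unique maximizer. On each ray where it is finite, it is largest at $\|x\|_z=1$. Its maximizer is therefore $x(z)$, and its maximum is $(\Psi(z)-1)/2$. The maximizer is characterized by $e^{-z}x$ being a supergradient of $\log j$. If $x_i=0$, then $u_i=0$, contrary to opposite ordering. This proves (a).

For $x=x(z)$ and $x'=x(z')$, Lemma 2.1(b) gives

$$\|x-x'\|_z^2\le E[(x-x')(e^{-z'}-e^{-z})x'].$$

So $x(\cdot)$ is locally Lipschitz. The envelope theorem gives the gradient of $\Psi$.

By (b), $x(\cdot)$ determines $\Psi$ up to a constant. For (c), it remains to show that

$$j(y)=\inf_z e^{\Psi(z)/2}\|y\|_z,\qquad y>0.$$

The inequality $\le$ is immediate. Conversely, let $v\ge0$ be a supergradient of $j$ at $y$, and choose $e^{-z}=(v+\varepsilon)/y$. For all $x\ge0$,

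$$j(x)\le\langle x,v+\varepsilon\rangle\le\|x\|_z\|y\|_z .$$

Hence $e^{\Psi(z)/2}\|y\|_z\le\|y\|_z^2=j(y)+\varepsilon Ey$. Let $\varepsilon\to0$. □

We shall twice use the following standard fact.

**Lemma 2.3.** Let a function $F$ and a vector field $W$ be locally Lipschitz on an open set. If $\langle W,\nabla F\rangle=0$ almost everywhere, then $F$ is constant along the trajectories of $W$.

**Proof.** The local flow is bi-Lipschitz and so preserves null sets. By Fubini's theorem, almost every trajectory avoids the exceptional set at almost all times. Thus $F$ is constant along almost every trajectory, and by continuity along all. □

## 3. Entropic Criteria

Call $w\ge0$ a *density* if $Ew=1$. Its relative entropy is

$$D(w)=E[w\log w]\in[0,\log n].$$

For $x>0$ and $s\ge0$, the Gibbs variational formula reads

$$\log\phi_{-1/s}(x)=\min_w\{E[w\log x]+sD(w)\},$$

$$\log\phi_{1/(1+s)}(x)=\max_w\{E[w\log x]-(1+s)D(w)\}.\tag{4}$$

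The maximum in (4) is attained at $w\propto x^{1/(1+s)}$. Formula (4) also shows that $\phi_{1/(1+s)}(M)$ is log-convex in $s$. Recall that $\phi_p(M)$ is nondecreasing in $p$ and jointly continuous in $p$ and $M$.

We use two classical results. A symmetric concave function of the eigenvalues is a concave function of the matrix (Ref. 13). Supremum and infimum may be interchanged for a function which is concave and upper semicontinuous in one variable and convex and lower semicontinuous in the other, if both domains are convex and one is compact (Ref. 14).

**Lemma 3.1.** For $h\in\mathcal H$, the functions $j_h^-$ and $j_h^+$ are criteria, they are polar to each other, and $j_h^-\le\phi_0\le j_h^+$. For $x>0$,

$$\log j_h^-(x)=\min_w\{E[w\log x]+h(D(w))\},\tag{5}$$

$$\log j_h^+(x)=\max_w\{E[w\log x]-D(w)-h(D(w))\}.\tag{6}$$

**Proof.** Insert the Gibbs formulas into (1), interchange $s$ and $w$, and use $h(R)=\sup_{s\ge0}\{sR-h^*(s)\}$. This gives (5) and (6). Since $h^*\ge0=h^*(0)$,

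$$\phi_{-\infty}\le j_h^-\le\phi_0\le j_h^+\le\phi_1 .$$

By (1), both functions depend only on the eigenvalue distribution, and $j_h^+$ is closed and concave. By (5), $j_h^-$ is an infimum of multiples of weighted geometric means, so it is concave on positive vectors. It tends to zero at the boundary. Hence it is a criterion too.

Let $\mathcal C$ be as in Lemma 2.1(c), and put $V(p)=\max_{\mathcal C}\phi_p$. Interchanging $s$ and $M$ gives

$$\max_{\mathcal C}j_h^+=\inf_s e^{h^*(s)}V(1/(1+s)).\tag{7}$$

Take $\mathcal C=\{x\ge0\mid\langle x,u\rangle\le1\}$ with $u>0$. Then $V(1/(1+s))=1/\phi_{-1/s}(u)$, and (7) says that $(j_h^+)^\infty(u)=j_h^-(u)$. □

**Theorem 3.1.** Let $j$ be entropic. In every Kronecker product model with finitely many factors, there are $p\in[-\infty,1]$ and $\phi_p$-optimal designs for the factors whose product is $j$-optimal.

**Proof.** We first recall the case $j=\phi_p$. Apply Lemma 2.1(c) to each factor and take Kronecker products of the resulting pairs. Both $\phi_p$ and its polar are multiplicative, so the product pair satisfies Lemma 2.1(c) in the product model.

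If $h=\infty$ on $(0,\infty)$, then $j_h^\pm=\phi_0$. Otherwise $h^*(s)\to\infty$ as $s\to\infty$, which we now assume. Let $\mathcal C$ be the set of information matrices of the product model, and let $n$ be their order.

The maximum of $j_h^-$ on $\mathcal C$ is $\sup_s e^{-h^*(s)}V(-1/s)$. This supremum is attained at some $s$. Every $\phi_{-1/s}$-optimal design is then $j_h^-$-optimal.

For $j_h^+$, put $h_\varepsilon(R)=h(R)+\varepsilon R$ with $\varepsilon>0$. By (4) and (6),

$$j^+_{h_\varepsilon}=\inf_s e^{h^*(s)}\phi_{1/(1+\varepsilon+s)},\qquad n^{-\varepsilon}j_h^+\le j_{h_\varepsilon}^+\le j_h^+ .$$

The infimum in the corresponding form of (7) is attained, at an exponent $p_\varepsilon\in(0,1)$. A maximizer $M_\varepsilon$ of $j_{h_\varepsilon}^+$ must therefore maximize $\phi_{p_\varepsilon}$. The latter maximizer is unique, because $\operatorname{tr}M^{p_\varepsilon}$ is strictly concave. So $M_\varepsilon$ is a Kronecker product of $\phi_{p_\varepsilon}$-optimal matrices, and

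$$j_h^+(M_\varepsilon)\ge n^{-\varepsilon}\max_{\mathcal C}j_h^+ .$$

Let $\varepsilon\to0$ along a sequence for which $p_\varepsilon$ and the factors converge. □

The choice $h(R)=sR$ gives $\phi_{-1/s}$ and $\phi_{1/(1+s)}$. If $h$ is zero on $[0,R]$ and infinite beyond, then

$$j_h^-=\sup_{s\ge0}e^{-sR}\phi_{-1/s}.$$

This is the Chernoff lower bound for the $e^{-R}$-quantile of the eigenvalues, and it corresponds to the functional of Ref. 11.

Different functions $h$ give different criteria within each family. Indeed, at an orthogonal projection of rank $\alpha n>0$, the value of $j_h^+$ is $\alpha\exp\{-h(\log(1/\alpha))\}$.

## 4. Kronecker Product Models

For $\beta\in[-1,1]$, put

$$w_\beta(z)=e^{\beta z}/Ee^{\beta z}.$$

For $j=\phi_p$, the pairs of Lemma 2.2 satisfy $x(z)u(z)=w_\beta(z)$, where $p=2\beta/(1+\beta)$.

We say that a criterion has *power pairs* if, for every nonconstant $z$ of every length, there is a number $\beta(z)\in[-1,1]$ with

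$$x(z)u(z)=w_{\beta(z)}(z).\tag{8}$$

By Lemma 2.2, $\beta(z)$ is then unique, locally Lipschitz, and invariant under permutation and replication.

We first derive (8) by adjoining a second factor with many finely spaced coordinates of small total weight.

**Lemma 4.1.** A criterion which has an optimal product design in every two-factor Kronecker product model has power pairs.

**Proof.** Fix a nonconstant $z$, and write $x=x(z)$, $u=u(z)$. If $u$ is constant, (8) holds with $\beta=1$. Assume that $u$ is not constant.

For a large integer $k$, choose a vector $v$ which has each of the entries $e^{l/k}$, $1\le l\le k^2$, once. Let its other entries be $1$, and let there be so many of them that $Ev\le1+1/k$. Put

$$\mathcal B=\{b\ge0\mid E[vb]\le1\}.$$

Some $a\otimes b$, with $a\in\mathcal A_z$ and $b\in\mathcal B$, maximizes $j$ on $\mathcal A_z\otimes\mathcal B$. Since $Eb\le1$, averaging over permutations of $b$ gives

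$$j(a)\ge j(a\otimes b)\ge j(x\otimes\mathbf 1/Ev)=j(x)/Ev .$$

By uniqueness of $x$, we have $a\to x$ and $\bar u:=e^{-z}a\to u$ as $k\to\infty$. In particular, $a>0$ for large $k$.

Take $U$ from Lemma 2.1(c), and arrange it in columns $U_c$, one for each entry $b_c$. Testing with the vertices of $\mathcal B$ gives

$$\|U_c\|_{-z}=\max_{a'\in\mathcal A_z}\langle a',U_c\rangle\le v_c .$$

Since $\langle a\otimes b,U\rangle=1$, we have $\langle a,U_c\rangle=v_c$ whenever $b_c>0$. Equality in the Cauchy–Schwarz inequality then gives $U_c=v_c\bar u$.

We claim that $b>0$ for large $k$. Otherwise, on listing the columns in order of increasing $v_c$, we find neighbors $c,c'$ with $b_c=0<b_{c'}$. By opposite ordering, every entry of $U_c$ is at least $v_{c'}\max\bar u$. Hence

$$e^{1/k}\ge v_c/v_{c'}\ge(\max\bar u)\,\|\mathbf 1\|_{-z}.$$

The right side tends to $(\max u)\|\mathbf 1\|_{-z}>\|u\|_{-z}=1$. This proves the claim.

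Thus $a\otimes b$ and $\bar u\otimes v$ are positive and oppositely ordered. For $0\le l\le k^2$, let $B_l$ be the value of $\log b$ in a column where $v=e^{l/k}$. The sequence $B_l$ is nonincreasing. For indices with $z_i>z_{i'}$, put

$$A=\log(a_i/a_{i'}),\qquad C=\log(\bar u_{i'}/\bar u_i).$$

Both are nonnegative, because $A+C>0$ and $AC\ge0$. For $0\le l\le l+d\le k^2$, opposite ordering gives

$$B_l-B_{l+d}\ge A\quad\text{if }d>kC,\qquad B_l-B_{l+d}\le A\quad\text{if }d<kC.$$

Let $A',C'$ belong to a second such pair of indices, with $\lim C'>0$. One exists because $u$ is not constant. Summing in steps of length $d=\lfloor kC\rfloor+1$, and in steps of length at most $d'=\lceil kC'\rceil-1$, we get

$$\lfloor k^2/d\rfloor\,A\le B_0-B_{k^2}\le\lceil k^2/d'\rceil\,A'.$$

Multiply by $dd'/k^3$ and let $k\to\infty$. The limiting values satisfy $AC'\le A'C$. If $C>0$, the two pairs can be interchanged. If $C=0$, then $A=0$. So $A=\sigma C$ for all pairs, with one constant $\sigma\ge0$.

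Indices with equal entries of $z$ have equal entries of $x$ and of $u$. We conclude that $x\propto u^{-\sigma}$, which is (8) with $\beta=(\sigma-1)/(\sigma+1)$. □

The exponent may still depend on $z$. To control this dependence, put

$$\rho(z,\beta)=D(w_\beta(z))/\beta^2\quad(\beta\ne0),\qquad \rho(z,0)=E(z-Ez)^2/2 .$$

Direct differentiation gives, for all $\beta$,

$$\nabla_z\rho(z,\beta)=\partial_\beta w_\beta(z)=w_\beta(z)\,\bigl(z-E[w_\beta(z)z]\bigr)=:\gamma(z,\beta).\tag{9}$$

This vector is nonzero when $z$ is nonconstant.

**Lemma 4.2.** Let $z,z'$ be nonconstant vectors with $\rho(z,\beta_0)=\rho(z',\beta_0)$.

(a) After replication and permutation, they can be joined by a path on which $\rho(\cdot,\beta_0)$ is constant.

(b) If $j$ has power pairs and $\beta(z)=\beta_0$, then $\beta(z')=\beta_0$.

**Proof.** (a) Replicate to a common length $n\ge3$. For $\beta_0=0$, the level set is a cylinder over a connected sphere.

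For $\beta_0\ne0$, the density $w_{\beta_0}(z)$ determines $z$ up to a constant. So it suffices to join two positive densities of equal entropy $R$ through positive densities of entropy $R$. Permute both so that their first entries are largest. On the segment between them, $D\le R$. Move each point $w$ of the segment toward $(n,0,\ldots,0)$. Along this motion $D$ is strictly convex, with initial derivative $\log w_1-D(w)\ge0$, so it increases strictly to $\log n>R$. The points at which $D=R$ form the required path.

(b) By Lemma 2.2, $\nabla\Psi(z)=w_{\beta(z)}(z)$. Wherever $\beta$ is differentiable, the derivative of this map is symmetric. For fixed $\beta$, the map $w_\beta$ is itself a gradient and has a symmetric derivative. Hence $\gamma\,(\nabla\beta)^T$ is symmetric. This means that $\nabla\beta(z)$ is a multiple of $\gamma(z,\beta(z))$ almost everywhere.

For $c\in\mathbb R^n$, let $W_c(z,\beta)$ be the projection of $c$ orthogonal to $\gamma(z,\beta)$. By Lemma 2.3, $\beta$ is constant along the trajectories of $W_c(z,\beta(z))$. A trajectory starting where $\beta=\beta_0$ is therefore also a trajectory of the smooth field $W_c(\cdot,\beta_0)$.

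By (9), as $c$ varies, these trajectories cover a neighborhood of the starting point in its level set of $\rho(\cdot,\beta_0)$. Thus $\{\beta=\beta_0\}$ is open and closed in that level set. Now apply (a). □

Write $R(z)=D(w_{\beta(z)}(z))$.

**Lemma 4.3.** Let $j$ have power pairs, and let $z_1,z_2$ be nonconstant vectors. If $\beta(z_1)<\beta(z_2)$ and $\beta(z_2)>0$, then $\beta(z_1)>0$ and $R(z_1)\ge R(z_2)$.

**Proof.** Put $\beta_i=\beta(z_i)$ and $R_i=R(z_i)$, and suppose that the conclusion fails. Let

$$\Lambda=\{z\mid\rho(z,\beta_1)=\rho(z_1,\beta_1)\},\qquad F(z)=D(w_{\beta_2}(z)),$$

where all lengths are admitted. It suffices to show that $F$ takes values on $\Lambda$ both below and above $R_2$. Then Lemma 4.2(a) gives $z\in\Lambda$ with $F(z)=R_2$, and Lemma 4.2(b) gives the contradiction $\beta_1=\beta(z)=\beta_2$.

Let $z_{\alpha,t}$ have the entry $t$ in a rational proportion $\alpha\in(0,1)$ of its coordinates and zero elsewhere. We use three facts.

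- If $\beta t>0$, then $D(w_\beta(z_{\alpha,t}))\le\log(1/\alpha)$. This entropy runs from $0$ to $\log(1/\alpha)$ as $\beta t$ runs from $0$ to $\infty$.
- If $\beta t<0$, the entropy is at most $-\log(1-\alpha)$.
- If $\alpha\to0$ and $\alpha e^{\beta_2t}\to\infty$, then $F\to\infty$, because the mass concentrates on a vanishing proportion of the coordinates. This remains true if some of the zero entries are made negative.

*Case $\beta_1>0$.* Here $R_1<R_2$. For each $\alpha<e^{-R_1}$, some $t>0$ gives $z_{\alpha,t}\in\Lambda$. For $\alpha$ near $e^{-R_1}$, we have $F\le\log(1/\alpha)<R_2$. On the other hand,

$$R_1\le\alpha e^{\beta_1t}\log(1/\alpha).$$

Since $\beta_2>\beta_1$, this forces $\alpha e^{\beta_2t}\to\infty$ as $\alpha\to0$. So $F\to\infty$.

*Case $\beta_1\le0$.* For small $\alpha$, some $t<0$ gives $z_{\alpha,t}\in\Lambda$, and then $F\le-\log(1-\alpha)<R_2$. It remains to make $F$ large.

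If $\beta_1=0$, choose $t>0$ with $\alpha(1-\alpha)t^2=2\rho(z_1,0)$, and let $\alpha\to0$.

If $\beta_1<0$, fix a positive rational $\alpha'<e^{-R_1}$. Use the entry $1/\alpha$ in proportion $\alpha$, an entry $t'\le0$ in proportion $\alpha'$, and zero elsewhere. For small $\alpha$, the entropy of $w_{\beta_1}$ is below $R_1$ at $t'=0$, and it tends to $\log(1/\alpha')>R_1$ as $t'\to-\infty$. So some $t'$ gives a point of $\Lambda$. At these points $F\to\infty$ as $\alpha\to0$. □

The three lemmas lead to the classification.

**Theorem 4.1.** For a criterion $j$, the following are equivalent.

(a) Every two-factor Kronecker product model has a $j$-optimal product design.

(b) Every model has a $j$-optimal design which is $\phi_p$-optimal for some $p\in[-\infty,1]$.

(c) There is an $h\in\mathcal H$ such that $j=j_h^-$ or $j=j_h^+$.

**Proof.** Theorem 3.1, with two factors and with one, shows that (c) implies (a) and (b).

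Condition (a) gives power pairs by Lemma 4.1. So does (b), when applied to the model $\mathcal X(\mathcal A_z)$ and combined with (3) and Lemma 2.2(a). It remains to deduce (c) from (8).

If $\beta(z)=0$ for all $z$, then $j=\phi_0$ by Lemma 2.2(c).

Suppose next that $\beta$ takes a positive value. By Lemma 4.3, it is positive everywhere. Put

$$s(z)=\frac{1-\beta(z)}{2\beta(z)}\ge0 .$$

By the same lemma, $R(z)<R(z')$ implies $s(z)\le s(z')$. With $\sup\emptyset=0$, define

$$\tau(t)=\sup\{s(z)\mid R(z)<t\},\qquad h(R)=\int_0^R\tau(t)\,dt .$$

Then $h\in\mathcal H$.

Fix a nonconstant $z$, and write $s=s(z)$, $R=R(z)$, $x=x(z)$, and $p=1/(1+s)$. We have $\tau\le s$ on $(0,R]$ and $\tau\ge s$ on $(R,\infty)$. Hence $h^*(s)=sR-h(R)$. The density $w=w_{\beta(z)}(z)$ is proportional to $x^p$, so (6) and (4) give

$$\log j_h^+(x)\ge E[w\log x]-(1+s)R+h^*(s)=\log\phi_p(x)+h^*(s).$$

On the other hand, $j_h^+\le e^{h^*(s)}\phi_p$ everywhere, and by (8) the vector $x$ maximizes $\phi_p$ on $\mathcal A_z$. Thus $x$ also maximizes $j_h^+$ there. For constant $z$, the maximizers of $j$ and $j_h^+$ agree by symmetry. Lemma 2.2(c) and the normalization $j(I)=1$ give $j=j_h^+$.

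Finally, suppose that $\beta$ takes a negative value. The pair of $j^\infty$ at $z$ is $(u(-z),x(-z))$. So $j^\infty$ has power pairs, with exponent $-\beta(-z)$. The previous case gives $j^\infty=j_h^+$, and Lemma 3.1 gives $j=j_h^-$. □

Ref. 1 observes that the geometric mean is the only self-polar power mean. Since $j_h^-\le\phi_0\le j_h^+$, it is also the only self-polar criterion satisfying Theorem 4.1(a).

Outside the entropic class, the loss can be large even for a multiplicative criterion. Take $j=(\phi_0\phi_{-1})^{1/2}$ and a model in which no design is optimal for both means. Then

$$\theta=\max j\,\big/\,(V(0)V(-1))^{1/2}<1 .$$

In the $d$-fold Kronecker power, every product design has value at most $(\max j)^d$. The equal mixture of a $\phi_0$-optimal and a $\phi_{-1}$-optimal design has value at least $(V(0)V(-1))^{d/2}/2$. So every product design has efficiency at most $2\theta^d$.

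In Theorem 3.1, the exponent $p$ depends on all factors together. If each factor is to be optimized separately, only the matrix means remain. This requires no replication invariance, and one pair of orders suffices.

**Theorem 4.2.** Let $m\ge3$ and $n\ge2$. Let $j_1,j_2,j$ be orthogonally invariant information functions for the orders $m,n,mn$. Suppose that, in all Kronecker product models of these orders, every product of a $j_1$-optimal and a $j_2$-optimal design is $j$-optimal. Then $j_1$ and $j_2$ are positive multiples of the same $\phi_p$.

**Proof.** Let $(x,u)$ be the pair of $j_1$ at $z$, and let $(y,v)$ be the pair of $j_2$ at $z'$. Apply the hypothesis to the simplices

$$\mathcal A=\{a\ge0\mid\langle a,u\rangle\le1\},\qquad \mathcal B=\{b\ge0\mid\langle b,v\rangle\le1\}.$$

Since $\mathcal A\otimes\mathcal B=\{c\ge0\mid\langle c,u\otimes v\rangle\le1\}$, the pair $(x\otimes y,u\otimes v)$ is polar for $j$.

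Suppose that $z_i-z_{i'}=z'_l-z'_{l'}$. The ratio of $x\otimes y$ to $u\otimes v$ is then the same at $(i,l')$ and at $(i',l)$. Opposite ordering forces $x_iy_{l'}=x_{i'}y_l$. As $z$ and $z'$ vary independently, there is one continuous function $\psi$ with

$$\log(x_i/x_{i'})=\psi(z_i-z_{i'}),\qquad \log(y_l/y_{l'})=\psi(z'_l-z'_{l'}).$$

Because $m\ge3$, $\psi$ is additive and hence linear. Its slope lies in $[0,1]$ by opposite ordering. So (8) holds for $j_1$ and $j_2$ with one constant $\beta$, and Lemma 2.2(c) applies. □

By Lemma 2.1(c), the hypothesis of Theorem 4.2 holds whenever $j(A\otimes B)=j_1(A)j_2(B)$ and the same identity holds for the three polars.

## 5. Additive Models

In the next two lemmas, $j$ is a criterion which has an optimal product design in every additive model.

**Lemma 5.1.** Let $(x,u)$ be a polar pair of vectors with $x>0$. Any three of the points $(u_i,1/x_i)$ which have distinct first coordinates are collinear.

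**Proof.** Number the three coordinates $0,1,2$, so that $u_1,u_2>0$. For a rotation $O$ of these coordinates, put

$$U=O\operatorname{diag}(u)O^T,\qquad M=\kappa\,O\operatorname{diag}(x)O^T,$$

with $\kappa>0$ chosen so that $M_{00}=1$. This is a polar pair. Since $u_0,u_1,u_2$ are distinct, $U_{01},U_{02},U_{12}$ are local coordinates for $O$ near $I$. Choose $O$ close to $I$ with

$$U_{12}=0,\qquad U_{01}U_{02}\ne0.$$

Consider the vectors $f=(1,f_1,f_2,\ldots)$ which satisfy

$$U_{ii}f_i^2+2U_{0i}f_i=U_{ii}M_{ii}+2U_{0i}M_{0i}\quad(i=1,2),\qquad f_i^2=M_{ii}\quad(i\ge3).\tag{10}$$

Each $f_i$ with $i\ge1$ has two possible values. These vectors form an additive model, with $f_2$ as the second factor and the other nonconstant coordinates as the first.

On the four values of $(f_1,f_2)$ there is a unique signed measure of mass one under which $f_1,f_2,f_1f_2$ have means $M_{01},M_{02},M_{12}$. For $O$ near $I$ it is nearly uniform, so it is a probability measure. Give the remaining coordinates independent uniform signs. By (10), the resulting design has information matrix $M$.

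The form $f^TUf$ is constant on the model. By (2), $M$ is therefore optimal, and every optimal information matrix forms a polar pair with $U$.

Take an optimal product design, and symmetrize the signs of $f_i$ for $i\ge3$. The design remains an optimal product design. Its information matrix $\tilde M$ agrees with $M$ outside the leading $3\times3$ block.

By Lemma 2.1(a), this block of $\tilde M$ is diagonalized by $O$. Its three eigenvalues satisfy three linear equations, namely $\tilde M_{00}=1$ and the averages of (10) for $i=1,2$. At $O=I$ this system has the matrix $\operatorname{diag}(1,u_1,u_2)$, so it is nonsingular for $O$ near $I$. Hence $\tilde M=M$.

Independence of the factors now gives $M_{12}=M_{01}M_{02}$, that is, $(M^{-1})_{12}=0$. On the leading block, write $M^{-1}=c_0I+c_1U+c_2U^2$. The $(1,2)$ entry is $c_2U_{01}U_{02}$. Thus $c_2=0$, which is the assertion. □

**Lemma 5.2.** Let $(x,u)$ be a polar pair of vectors with $x>0$ and $u$ nonconstant. Then $1/x$ is an affine function of $u$.

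**Proof.** If $u$ has at least three distinct entries, this follows from Lemma 5.1. We reduce the general case to this one. Normalize the pair, and put $y=x-u$.

For every vector $y'$ there is exactly one normalized polar pair with $x'-u'=y'$. It is found by maximizing $\log j(x')-E(x'-y')^2/2$. By Lemma 2.1(b), both $x'$ and $u'$ are 1-Lipschitz functions of $y'$ in the mean square norm. By opposite ordering, within one pair the entries $x_i'$ and $-u_i'$ are nondecreasing 1-Lipschitz functions of the entry $y_i'$.

Put $\delta=(\max u-\min u)/3$. Replicate $y$ a total of $r$ times. Then change a number of coordinates, independent of $r$, so that the entries fill $[\min y,\max y]$ with gaps less than $\delta$. Call the result $y'$.

As $r\to\infty$, the mean square change tends to zero. The vectors $x'$ and $u'$ are constant on the unchanged copies of coordinate $i$, and so converge there to $x_i$ and $u_i$. For large $r$, it follows that $x'>0$, and that the entries of $u'$ have range greater than $2\delta$ and gaps less than $\delta$. Thus $u'$ has at least three distinct entries, and $1/x'$ is affine in $u'$. Let $r\to\infty$. □

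**Theorem 5.1.** A criterion has an optimal product design in every additive model if and only if, on positive definite matrices of each order, it is a function of the determinant and the trace.

**Proof.** For necessity, we may assume $n\ge3$, since otherwise determinant and trace determine the eigenvalues. On positive vectors, $j$ is locally Lipschitz. At a nonconstant point $x$ of differentiability, Lemma 5.2 shows that

$$\nabla j(x)\in\operatorname{span}\{\mathbf 1,1/x\}=\operatorname{span}\{\nabla\phi_1(x),\nabla\phi_0(x)\}.$$

By Lemma 2.3, $j$ is locally constant on the fibers of $(\phi_0,\phi_1)$. A fiber through a nonconstant point is the smooth boundary of a convex body in a hyperplane of dimension $n-1\ge2$. It is connected, so $j$ is constant on it.

For sufficiency, let a design have a nonsingular information matrix $M$, and let $M^\times$ belong to the product of its marginals. The traces agree. By Fischer's inequality,

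$$\det M=\det\operatorname{Cov}\begin{pmatrix}f\\g\end{pmatrix}\le\det\operatorname{Cov}(f)\,\det\operatorname{Cov}(g)=\det M^\times .$$

On the segment from $M$ to $\phi_1(M)I$, the trace is constant and $j\ge j(M)$. Some point of this segment has determinant $\det M^\times$. Hence $j(M^\times)\ge j(M)$.

By concavity, nonsingular information matrices approach the optimal value. The information matrices of product designs form a compact set, so one of them attains it. □

Examples are the compound criteria $\phi_0^t\phi_1^{1-t}$ and $t\phi_0+(1-t)\phi_1$, for $0\le t\le1$. The two classifications have exactly two members in common.

**Corollary 5.1.** A criterion has an optimal product design in every Kronecker product model and in every additive model if and only if it is $\phi_0$ or $\phi_1$. Among criteria which vanish on singular matrices, this property characterizes the determinant criterion.

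**Proof.** Sufficiency follows from Theorems 3.1 and 5.1.

Conversely, such a criterion has power pairs. Suppose that $z$ has at least three distinct entries and that $|\beta(z)|<1$. Then $u(z)$ has at least three distinct entries, and

$$1/x(z)\propto u(z)^{(1+\beta(z))/(1-\beta(z))}.$$

Lemma 5.1 forces $\beta(z)=0$.

By continuity, $\beta$ takes only the values $-1,0,1$. The nonconstant vectors of each length $n\ge3$ form a connected set, so $\beta$ is constant on them. By replication, the constant is the same for all lengths. Thus $j$ is $\phi_{-\infty}$, $\phi_0$, or $\phi_1$.

The vectors $(1,6,6)$ and $(2,2,9)$ have equal sums and equal products, but different minima. Theorem 5.1 therefore excludes $\phi_{-\infty}$. □
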